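# EXACT PENALTY REFORMULATIONS OF PROBABILISTIC PROGRAMS WITH CONVEX SAFE SETS AT SMALL RISK LEVELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Branda and Dupačová proved that a program with a joint probabilistic constraint and a program with an expected penalty are equivalent in the limit of an infinite penalty parameter. We obtain exact equivalence at finite values of the parameter. We assume that the scenarios tolerated by each decision form a closed convex neighborhood of a nominal scenario. We also assume a regularity and radial decay condition on the density, which holds for every continuous log-concave density that is positive at the nominal scenario. The constraints are normalized and multiplied by an explicit weight that depends only on the distribution. Every solution of the penalty problem whose risk is below a threshold determined by the distribution then solves the probabilistic program at its own risk level. Below this threshold we give a sharp formula for a penalty parameter that guarantees a prescribed level. Without the weight, equivalence holds up to a factor $1+o(1)$ in the risk level under a further tail condition. For normalized linear constraints with normal data we find the asymptotically best such factor, uniformly in the dimension and the number of constraints.

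**Key words:** Probabilistic constraints, penalty functions, integrated chance constraints, contamination technique

**MSC:** 90C15, 90C31, 60E15

## 1 Modeling background

A constraint with random data can be enforced by charging for its violations or by limiting their probability. The first model has a fixed feasible set and an expectation objective. The second states the required reliability directly. We ask when a solution of the first is a solution of the second.

Throughout, $\mathcal X\subset\mathbb R^n$ is nonempty, $F:\mathcal X\to\mathbb R$ is the expected cost, and $\omega\in\mathbb R^s$ has distribution $P$. The random constraints are $g_k(x,\omega)\le0$, $k=1,\dots,m$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 1.1 Programs with penalties

Let $\vartheta:\mathbb R^m\to\mathbb R_+$ be continuous and nondecreasing, and let it vanish exactly on $\mathbb R^m_-$. The usual choices are $\vartheta_1(u)=\sum_k[u_k]^+$ and $\vartheta_2(u)=\max_k[u_k]^+$. For a penalty term $D(x)=E_P\vartheta(g(x,\omega))$ consider

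$$\varphi_N=\inf_{x\in\mathcal X}\,[F(x)+N D(x)].\tag{1}$$

Statements about $x_N$ apply to every optimal solution of (1) with $N>0$, whenever one exists. We put $\alpha(N)=ND(x_N)$, so that $F(x_N)=\varphi_N-\alpha(N)$. An upper bound on $D(x)$ is an integrated chance constraint in the sense of [14].

### 1.2 Programs with probabilistic constraints

Call $S(x)=\{\omega\in\mathbb R^s: g(x,\omega)\le0\}$ the *safe set* of $x$, and $p(x)=P(\omega\notin S(x))$ its *risk*. The probabilistic program is

$$\psi_\varepsilon=\inf\{F(x):x\in\mathcal X,\ p(x)\le\varepsilon\}.\tag{2}$$

Put $\varepsilon(N)=p(x_N)$.

Extending Ermoliev et al. [10], Branda and Dupačová [8, Theorem 1] showed that $\varepsilon(N)\to0$ and

$$\varphi_{\varepsilon(N)^{-\gamma}}-\beta(\varepsilon(N))\le\psi_{\varepsilon(N)}\le\varphi_N-\alpha(N).\tag{3}$$

Here $\gamma>0$ comes from a moment condition, and both error terms tend to zero. Their assumptions include compactness, continuity and the existence of a decision with zero risk. They point out that $\beta$ cannot be evaluated without solving (2), and they leave open the choice of $N$ for a prescribed $\varepsilon$. Branda extended the result to several probabilistic constraints [6] and to discrete distributions, with exact penalization under a calmness condition [7].

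Asymptotic equivalence still allows $x_N$ to be much riskier than its cost warrants.

**EXAMPLE 1.** Let $\omega$ be standard normal, $\mathcal X=[0,1/3]^2$, and

$$F(x)=-2\sqrt{x_1}-x_2,\qquad g_1=x_1-\Phi(\omega),\qquad g_2=x_2-\bar\Phi(\omega)^{1/3}.$$

All assumptions of [8, Theorem 1] hold. The two violations exclude each other, so $p(x)=x_1+x_2^3$, and both $\vartheta_1$ and $\vartheta_2$ give $D(x)=x_1^2/2+x_2^4/4$. For $N\ge729$ we have $x_N=(N^{-2/3},N^{-1/3})$, whose risk exceeds $N^{-2/3}$. The decision $(0,3N^{-1/3})$ has the same cost and risk $27/N$. The ratio of the two risks is unbounded.

More precise relations are known in several settings.

- For individual constraints with random right-hand sides, simple recourse coefficients correspond to probability levels [3, Section 3.2].
- Jiang and Xie [13] show that, for convex data, minimizing the expected violation under a suitable cost bound does at least as well as the CVaR approximation of [17]. They also identify special cases in which it is exact.
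- Blanchet, Jorritsma and Zwart [4] and Deo and Murthy [9] construct, in models with a scaling structure, decisions whose relative loss in *cost* vanishes as $\varepsilon\to0$. For light tails this does not determine the risk up to a constant factor. For instance, the normal quantiles of levels $\varepsilon$ and $\varepsilon/100$ have ratio tending to one.
- Jiang and Chen [12] show that, for finitely many scenarios and under mild conditions, rescaling the constraints scenario by scenario makes the CVaR approximation exact. Their factors are built from an optimal solution of (2), and optimizing over the factors is NP-hard.

We also rescale by scenario, but our weight is given in advance by the density. Section 2 constructs it. In Section 3 we show that it turns the upper bound in (3) into an equality, and we determine $N$. Compactness, continuity in $x$ and a decision with zero risk are not needed. In exchange we require convex safe sets, a regular density and a risk level below a threshold, so we do not cover every problem admitted in [8]. Section 4 measures the loss when the weight is omitted, and Section 5 derives contamination bounds.

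## 2 Radial weighting technique

Place the nominal scenario at the origin. Our assumption on the constraints is the following.

**(S)** For every $x\in\mathcal X$, the set $S(x)$ is closed and convex and has $0$ in its interior.

The gauge $Z(x,\omega)=\inf\{t>0:\omega/t\in S(x)\}$ is then finite, and $g(x,\omega)\le0$ is equivalent to $Z(x,\omega)\le1$. For constraints $g_k=a_k(x)^\top\omega-b_k(x)$ with $b_k(x)>0$,

$$[Z(x,\omega)-1]^+=\max_k\,[g_k(x,\omega)]^+/b_k(x).\tag{4}$$

If $\mathcal X$ is convex, then $Z$ is convex in $x$ whenever each constraint is of one of two types:

- $g_k=a_k(x)^\top\omega-1$ with $a_k$ affine;
- $g_k$ is jointly convex in $(x,\omega)$, as for random right-hand sides.

Since $Z$ is the maximum of the gauges of the single constraints, it suffices to check each type. The first is clear. For the second, suppose that $\omega/t_i$ is safe for $x_i$, and let $\lambda_i$ be convex weights. Then $\omega\sum\lambda_i/t_i$ is safe for $\sum\lambda_ix_i$, and $(\sum\lambda_i/t_i)^{-1}\le\sum\lambda_it_i$.

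Our assumption on the distribution is the following.

**(P)** $P$ has a finite mean and a density $f$ that is continuous on $\mathbb R^s$. The set $\Omega=\{f>0\}$ is star-shaped about $0$, and $f$ is locally Lipschitz on $\Omega$. There is a compact set $C\subset\Omega$ such that

$$w(\omega):=-\frac{\omega^\top\nabla f(\omega)}{f(\omega)}-s-1$$

is positive almost everywhere on $\Omega\setminus C$.

Thus $|\omega|^{s+1}f(\omega)$ decreases along rays outside $C$. Since $w<0$ near the origin, $0\in C$. Define

$$\varepsilon_0=\inf\{P(H):H\text{ an open half-space whose boundary meets }C\}.\tag{5}$$

Condition (P) holds in the following cases.

- The density is continuous and log-concave, with $f(0)>0$. Convexity of $-\log f$ gives $w(\omega)\ge\log(f(0)/f(\omega))-s-1$, so we may take $C=\{f\ge e^{-s-1}f(0)\}$.
- $P=N(0,\Sigma)$ with $\Sigma$ nonsingular. Here $w=\omega^\top\Sigma^{-1}\omega-s-1$, and $C=\{w\le0\}$ gives $\varepsilon_0=\bar\Phi(\sqrt{s+1})$.
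- $P$ is a nondegenerate multivariate Student distribution with $\nu>1$ degrees of freedom. Here $w\to\nu-1$ at infinity.

Put $\bar w=1+w^+$ on $C$ and $\bar w=w$ on $\Omega\setminus C$. On the $P$-null set where this is undefined or not positive, put $\bar w=1$. Our penalty term is

$$D_w(x)=E_P\big(\bar w(\omega)\,[Z(x,\omega)-1]^+\big).\tag{6}$$

It is the ordinary expected violation of the equivalent constraint $\bar w(Z-1)\le0$. In the case (4), it is $\vartheta_2$ applied to the rescaled constraints $\bar w g_k/b_k\le0$.

The next lemma is an integration by parts in the manner of Stein [19]. Related volume integrals express derivatives of probability functions [20]. Decay conditions like (P) and decomposition along rays are familiar from work on eventual convexity [11, 21], and gauges are used to represent probabilities in [2]. Our contribution is the exact penalty. We claim no novelty for the convexity of feasible sets that follows from it.

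**Lemma 1** *Assume (S) and (P). Then $\varepsilon_0>0$, and for every $x\in\mathcal X$*

$$p(x)=E_P\big(w(\omega)[Z(x,\omega)-1]^+\big).\tag{7}$$

*Moreover, $p(x)\le D_w(x)<\infty$, and*

$$p(x)<\varepsilon_0\ \Longrightarrow\ C\subset S(x)\ \Longrightarrow\ D_w(x)=p(x).\tag{8}$$

**Proof:** We drop the argument $x$ and set $wf=0$ outside $\Omega$. For a unit vector $\theta$, let $[0,\bar r)$ be the set of $r\ge0$ with $r\theta\in\Omega$, and put $u(r)=r^{s+1}f(r\theta)$. By the theorems of Rademacher and Fubini, for almost every $\theta$,

$$u'(r)=-r^sw(r\theta)f(r\theta)\quad\text{for almost all }r<\bar r,$$

and $u$ decreases near $\bar r$.

The limit of $u$ at $\bar r$ is zero. For finite $\bar r$ this follows from continuity of $f$. For $\bar r=\infty$ it follows from $\int u(r)r^{-1}dr<\infty$, which holds for almost every $\theta$ because the mean is finite. Hence

$$u(t)=\int_t^\infty r^s\,w(r\theta)f(r\theta)\,dr,\qquad t>0.$$

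The ray leaves $S$ at $r_\theta=1/Z(\theta)\in(0,\infty]$. Therefore

$$\int_{r_\theta}^\infty t^{s-1}f(t\theta)\,dt=\int_{r_\theta}^\infty\frac{u(t)}{t^2}\,dt=\int_{r_\theta}^\infty\Big(\frac r{r_\theta}-1\Big)w(r\theta)f(r\theta)\,r^{s-1}dr .$$

Integration over $\theta$ gives (7). The interchanges of integrals are justified because the negative part of $w$ is bounded and vanishes outside $C$.

Almost everywhere, $\bar w-w$ is nonnegative, bounded, and zero outside $C$. This gives $p\le D_w<\infty$ and the second implication in (8).

The density is bounded away from zero on the $r_0$-neighborhood of $C$ for some $r_0>0$. Each half-space in (5) contains half of a ball of radius $r_0$ centered in $C$, so $\varepsilon_0>0$. Finally, suppose that $y\in C\setminus S$. By separation there is an open half-space that misses $S$ and has $y$ on its boundary. Hence $p\ge\varepsilon_0$. ∎

By the same separation argument, a closed convex safe set without $0$ in its interior has risk at least $\varepsilon_0$. Such decisions may be deleted from $\mathcal X$ without changing (2) for $\varepsilon<\varepsilon_0$.

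## 3 Probabilistic programs and their exact penalty reformulations

**ILLUSTRATIVE EXAMPLE**

The numerical example of [8] minimizes $3x_1+2x_2$ subject to $x\ge0$, $x_1+4x_2\ge4$, $5x_1+x_2\ge5$ and

$$P(\omega_1\le b_1(x),\ \omega_2\le b_2(x))\ge1-\varepsilon,\qquad b_1=x_1+x_2-3,\quad b_2=2x_1+x_2-4.$$

The vector $\omega$ is normal with standard marginals and correlation $0.2$. No decision has zero risk, so [8, Theorem 1] does not apply.

After we impose $b_1,b_2>0$, conditions (S) and (P) hold and $Z$ is convex in $x$. We have

$$w(\omega)=\frac{\omega_1^2-0.4\,\omega_1\omega_2+\omega_2^2}{0.96}-3,\qquad\varepsilon_0=\bar\Phi(\sqrt3)>0.041.$$

The theorem below shows that, for $0<\varepsilon\le0.041$, each optimal solution also solves a convex penalty problem. The point $x'=(1,5.3)$ has risk at most $2\bar\Phi(3.3)<0.001$ and cost $13.6$, while all costs exceed $7$. Part (c) then shows that $N\ge734$ guarantees the level $0.01$.

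For a reference decision $x'\in\mathcal X$ we write $\varepsilon'=p(x')$ and $\Delta=F(x')-\inf_{\mathcal X}F$.

**Theorem 1** *Assume (S) and (P), use $D=D_w$ in (1), and let $0\le\varepsilon<\varepsilon_0$.*

*(a) The probabilistic constraint $p(x)\le\varepsilon$ and the integrated chance constraint $D_w(x)\le\varepsilon$ define the same subset of $\mathcal X$. For every $N\ge0$,*

$$\psi_\varepsilon\ge\varphi_N-N\varepsilon.\tag{9}$$

*(b) If $\varepsilon(N)<\varepsilon_0$, then $x_N$ is a global optimal solution of (2) at level $\varepsilon(N)$, and*

$$\psi_{\varepsilon(N)}=\varphi_N-\alpha(N),\qquad\alpha(N)=N\varepsilon(N).\tag{10}$$

*(c) If $\varepsilon'<\varepsilon$ and $\Delta<\infty$, then $\varepsilon(N)\le\varepsilon$ for every positive*

$$N\ge\frac{\Delta}{\varepsilon-\varepsilon'}.\tag{11}$$

*For each $P$ satisfying (P), no smaller threshold depending only on $\Delta,\varepsilon,\varepsilon'$ has this property.*

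*(d) Suppose that $\mathcal X$, $F$ and all $Z(\cdot,\omega)$ are convex, that $\psi_\varepsilon$ is finite, and that some decision has risk below $\varepsilon$. Then equality holds in (9) for some $N\ge0$. Every optimal solution of (2) solves (1) with this $N$.*

**Proof:** (a) If $D_w(x)\le\varepsilon$, then $p(x)\le\varepsilon$ by Lemma 1. If $p(x)\le\varepsilon$, then $D_w(x)=p(x)$ by (8). For every such $x$ we have $F(x)\ge\varphi_N-ND_w(x)\ge\varphi_N-N\varepsilon$.

(b) By (8), $D_w(x_N)=\varepsilon(N)$. Thus (9) at level $\varepsilon(N)$ reads $\psi_{\varepsilon(N)}\ge F(x_N)$. The decision $x_N$ is feasible at this level, so it is optimal.

(c) Comparing $x_N$ with $x'$ in (1), we obtain

$$\varepsilon(N)\le D_w(x_N)\le D_w(x')+\Delta/N=\varepsilon'+\Delta/N\le\varepsilon.$$

For sharpness, let $0<N<\Delta/(\varepsilon-\varepsilon')$. Choose $\varepsilon''\in(\varepsilon,\varepsilon_0)$ with $N(\varepsilon''-\varepsilon')<\Delta$. Every risk in $[0,\varepsilon_0)$ is attained by a safe set $\{\omega_1\le b\}$ with $0<b\le\infty$. Let $\mathcal X$ consist of two decisions with risks $\varepsilon',\varepsilon''$ and costs $\Delta,0$. Problem (1) selects the second, which violates the level $\varepsilon$.

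(d) By (a), problem (2) minimizes $F$ over $\mathcal X$ subject to the convex constraint $D_w\le\varepsilon$. A convex program with finite value and a strictly feasible point has a Lagrange multiplier [15, Section 8.3]. Hence there is $N\ge0$ with

$$\psi_\varepsilon=\inf_{\mathcal X}\,[F+N(D_w-\varepsilon)]=\varphi_N-N\varepsilon.$$

An optimal solution $x$ of (2) satisfies $F(x)+ND_w(x)\le\psi_\varepsilon+N\varepsilon=\varphi_N$. ∎

If a decision with zero risk exists and $F$ is bounded below, as in [8], then $\varepsilon(N)\le\Delta/N$. In that case (10) holds for every $N>\Delta/\varepsilon_0$. This applies in particular to Example 1, which satisfies (S) and (P). Parts (a)–(c) allow integer variables and nonconvex costs.

The weight is essentially forced. Let $f$ be positive and $C^1$ on $\mathbb R^s$. Suppose that a continuous $v$ with $E_P|v(\omega)||\omega|<\infty$ can replace $w$ in (7) for all closed convex sets containing the centered ball of radius $r_0$. For $r>r_0$, a smooth function $\chi$ on the sphere and small $|\tau|$, the function $|\omega|(1/r+\tau\chi(\omega/|\omega|))$ is the gauge of such a set. Differentiate (7) at $\tau=0$. Since $\chi$ is arbitrary, we obtain

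$$r^{s+1}f(r\theta)=\int_r^\infty t^sv(t\theta)f(t\theta)\,dt.$$

Hence $v=w$ outside the ball. In particular, a nonnegative weight of this kind can exist only if $w\ge0$ there.

## 4 Reformulations without the weight

Theorem 1 has two limitations. The penalty uses the density, and $\varepsilon_0$ may be very small: for the normal distribution it decreases exponentially in $s$. We therefore also study unweighted penalties.

Call a penalty term $D$ *calibrated at level $\varepsilon$*, with scale $\ell>0$ and factor $\rho\ge1$, if for all $x\in\mathcal X$

$$p(x)\ge\varepsilon\ \Rightarrow\ D(x)\ge\ell,\qquad\quad p(x)\le\varepsilon\ \Rightarrow\ D(x)\le\rho\,\ell\,p(x)/\varepsilon.\tag{12}$$

**Lemma 2** *Assume (12). Then $\{p<\varepsilon/\rho\}\subset\{D<\ell\}\subset\{p<\varepsilon\}$. If $\varepsilon'<\varepsilon/\rho$ and $N>\Delta/(\ell(1-\rho\varepsilon'/\varepsilon))$, then $\varepsilon(N)<\varepsilon$. If $\varepsilon(N)=\varepsilon$, then*

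$$\varphi_N-\rho\,\alpha(N)\le\psi_{\varepsilon(N)}\le\varphi_N-\alpha(N)\le\psi_{\varepsilon(N)/\rho}.\tag{13}$$

**Proof:** The inclusions follow directly from (12). For the stated $N$ we have $D(x_N)\le D(x')+\Delta/N<\ell$, so $\varepsilon(N)<\varepsilon$.

Now let $\varepsilon(N)=\varepsilon$, so that $D(x_N)\ge\ell$. Every $x$ with $p(x)\le\varepsilon$ satisfies

$$F(x)\ge\varphi_N-ND(x)\ge\varphi_N-\rho\,\alpha(N)\,p(x)/\varepsilon.$$

This gives the two outer inequalities of (13). The middle one holds because $x_N$ is feasible. ∎

### 4.1 Distributions with regular tails

Let $D_0(x)=E_P[Z(x,\omega)-1]^+$ and $W(\omega)=-\log(|\omega|^sf(\omega))$. Then $w=\omega^\top\nabla W-1$. We add a tail condition.

**(T)** The density is $C^1$ on $\Omega$. There are $c>0$, $\eta_0>1$ and a nondecreasing $\eta:\mathbb R\to[\eta_0,\infty)$ such that, as $\omega\in\Omega$ leaves every compact subset of $\Omega$,

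$$W\to\infty,\qquad\frac{\omega^\top\nabla W}{\eta(W)}\to1,\qquad|\omega||\nabla W|\le\eta(W)^c\ \text{ eventually}.$$

In addition,

$$\lim_{t\to\infty}\eta(t+K\log\eta(t))/\eta(t)=1\quad\text{for every }K>0.\tag{14}$$

Direct differentiation verifies (T) in the following cases.

| Distribution | $\eta(t)$ for large $t$ |
|---|---|
| nondegenerate normal | $2t$ |
| smooth positive density, proportional outside a compact set to $e^{-V}$ with $V>0$ positively homogeneous of degree $b>0$ | $bt$ |
| Student with $\nu>1$ degrees of freedom | $\nu$ |
| density proportional to $\exp(-1/(1-\lvert\omega\rvert^2))$ on the unit ball | $2t^2$ |

**Theorem 2** *Assume (P) and (T), and let $\rho>1$. There is $\varepsilon_1>0$, depending only on $P$ and $\rho$, with the following property. In every problem satisfying (S), the term $D_0$ is calibrated at each level $\varepsilon\in(0,\varepsilon_1]$ with factor $\rho$ and scale*

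$$\ell=\frac{\rho^{-1/2}\,\varepsilon}{\eta(\log(1/\varepsilon))-1}.$$

*In particular, (13) holds for $D=D_0$ whenever $0<\varepsilon(N)\le\varepsilon_1$.*

**Proof:** Consider a set $S$ as in (S), with gauge $Z$ and risk $p=e^{-L}>0$. We first show that

$$D_0=(1+o(1))\,\frac p{\eta(L)-1}\qquad\text{as }p\to0,\text{ uniformly in }S.\tag{15}$$

Fix $\delta\in(0,1)$ with $(1-\delta)^2\eta_0>1$. Choose a compact star-shaped set $C_1\subset\Omega$ containing a centered ball of radius $r_0>0$, such that on $\Omega\setminus C_1$

$$|\omega^\top\nabla W/\eta(W)-1|\le\delta,\qquad|\omega||\nabla W|\le\eta(W)^c.$$

The separation argument of Lemma 1 applies to any compact subset of $\Omega$. Hence $C_1\subset S$ for small $p$, and $\inf_{\Omega\setminus S}W\to\infty$ uniformly as $p\to0$.

*Upper bound.* Take $y\in\Omega\setminus S$ and put $t=W(y)$. Let $B$ be the open ball about $y$ of radius $\tau=|y|/(2\eta(t+1)^c)$. For small $p$, the number $t$ exceeds the maximum of $W$ on $C_1\cap\{|\omega|\ge r_0/2\}$. Thus $|\nabla W|\le1/\tau$ at those points of $B\cap\Omega$ where $t\le W\le t+1$. Since $W\to\infty$ at $\partial\Omega$, integration along the radii of $B$ shows that $B\subset\Omega$ and $W\le t+1$ on $B$.

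By convexity of $S$, half of $B$ lies outside $S$. On $B$ we have $f\ge e^{-t-1}(3|y|/2)^{-s}$. Therefore

$$p\ge c_s\,e^{-t}\eta(t+1)^{-cs}$$

with $c_s>0$ depending only on $s$.

Since $\log\eta\ge\log\eta_0>0$, condition (14) gives $\eta(t+M)/\eta(t)\to1$ for each fixed $M>0$. It follows that $L\le t+K\log\eta(t)$ for a constant $K$ independent of $S$ and $y$. By (14), $\eta(t)\ge(1-\delta)\eta(L)$ for small $p$. Hence $w\ge(1-\delta)^2\eta(L)-1$ on $\Omega\setminus S$, and (7) yields

$$D_0\le\frac p{(1-\delta)^2\eta(L)-1}.$$

*Lower bound.* In the coordinates $\omega=e^u\theta$, the distribution $P$ has density $e^{-W}$ with respect to $du\,d\theta$. On $\Omega\setminus S$ we have $\partial W/\partial u\ge1$. With $A$ denoting the area of the unit sphere, this gives

$$P(\omega\notin S,\ W>a)\le Ae^{-a}\quad\text{for all }a.$$

Fix $M>0$ and put $\mu=(1+\delta)\eta(L+M)$. Outside $S$ we have $\partial W/\partial u\le\mu$ as long as $W\le L+M$. So if $v\ge0$, $\omega\in\Omega\setminus S$ and $W(\omega)\le L+M-\mu v$, then $e^v\omega\in\Omega$ and $W(e^v\omega)\le W(\omega)+\mu v$. The measure $du\,d\theta$ is invariant under dilations, so

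$$P(Z>e^v)\ge e^{-\mu v}\big(p-Ae^{-L-M+\mu v}\big)=p\,\big(e^{-\mu v}-Ae^{-M}\big).$$

Insert this in $D_0=\int_0^\infty e^vP(Z>e^v)\,dv$ and integrate only up to $M/(2\mu)$. Using $\mu\ge\eta_0$ and $e^{M/(2\mu)}-1\le e^{M/2}/\mu$, we obtain

$$D_0\ge\frac p{\mu-1}\Big(1-e^{-M(1-1/\eta_0)/2}-Ae^{-M/2}\Big).$$

Let $p\to0$, then $M\to\infty$, and then $\delta\to0$. Since $\eta\ge\eta_0>1$, the two bounds give (15).

*Calibration.* Choose $\varepsilon_1$ so that the factor $1+o(1)$ in (15) lies between $\rho^{-1/2}$ and $\rho^{1/2}$ for $p\le\varepsilon_1$. The second implication of (12) follows because $\eta$ is nondecreasing. The case $p=0$ is trivial.

For the first implication, let $p\ge\varepsilon$. The function $t\mapsto P(Z>t)$ is continuous on $[1,\infty)$ and tends to zero. Hence some $tS$ with $t\ge1$ has risk exactly $\varepsilon$. Its penalty is at least $\ell$ by (15), and it does not exceed the penalty of $S$. ∎

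Condition (14) cannot be omitted. Let $s\ge2$ and let $f$ be proportional to $[1-|\omega|^2]^+$. All other conditions hold with an exponential $\eta$. Centered balls have $D_0\asymp p^{3/2}$, whereas half-spaces have $D_0\asymp p^{1+2/(s+3)}$. So no finite factor works for all safe sets and all small levels. Theorem 1 still applies to this density.

### 4.2 Normal distributions in arbitrary dimension

Let $\omega\sim N(0,I_s)$ and $g_k=a_k(x)^\top\omega-b_k(x)$ with $b_k(x)>0$. Other covariance matrices are covered by a linear substitution. We use $D=E_P\vartheta_2(g)$ with one of two normalizations, indexed by $j$:

- $j=1$: $|a_k(x)|=1$ for all $k$ and $x$, which is natural for random right-hand sides;
- $j=2$: $b_k(x)=1$ for all $k$ and $x$, so that $D=D_0$.

Let $y_s(L)\ge0$ solve $y-s\log(1+y/s)=2L$, and put

$$\Lambda(L)=\min\{2L+2\log m,\ y_s(L)\}.$$

Both $y_s$ and $\Lambda$ are increasing and concave, and both are at least $2L$.

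The geometric tools below come from work on Gaussian perimeter. We use Ball's divergence argument [1] and Nazarov's prisms and random polyhedra [16]; see also Raič [18]. Here the estimates must retain their dependence on the small probability $\varepsilon$.

**Theorem 3** *In this setting let $0<\varepsilon\le1/e$, $L=\log(1/\varepsilon)$ and $\bar\Phi(z)=\varepsilon$.*

*(a) The term $D$ is calibrated at level $\varepsilon$ with*

$$\ell=\frac\varepsilon{(1+\Lambda(L+1))^{j/2}},\qquad\rho=\Big(\frac{1+\Lambda(L+1)}{z^2}\Big)^{j/2}.$$

*(b) Let $\rho^*$ be the infimum of the factors for which, with a common scale, (12) holds for all such systems of $m$ constraints in $\mathbb R^s$. As $\varepsilon\to0$, uniformly in $m$ and $s$,*

$$\rho^*=(1+o(1))\big(\Lambda(L)/(2L)\big)^{j/2}.$$

*In particular, $\rho^*\to1$ if and only if $\min\{s,\log m\}=o(\log(1/\varepsilon))$.*

**Proof:** *Upper bound on $D$.* Let $0<p\le\varepsilon$ and $\bar\Phi(z_p)=p$. The Gaussian isoperimetric inequality [5] states that $P(\operatorname{dist}(\omega,S)>t)\le\bar\Phi(z_p+t)$. The right-hand side is at most $pe^{-zt}$, so $E\operatorname{dist}(\omega,S)\le p/z$.

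We also have $[g_k]^+\le|a_k|\operatorname{dist}(\omega,S)$. For $j=2$, the inequality $\bar\Phi(1/|a_k|)\le p$ gives $|a_k|\le1/z$. In both cases $D\le p/z^j$, which is the second implication of (12).

*Lower bound on $D$.* Let $p\ge\varepsilon$. Delete repeated constraints and those with $a_k=0$. For $t\ge0$ put $q(t)=P(\max_kg_k>t)$. The $k$th bounding hyperplane of the polyhedron $S_t=\{\max_kg_k\le t\}$ has distance $h_k=(b_k+t)/|a_k|$ from the origin. Let $\sigma_k$ be the Gaussian surface measure of the corresponding facet, and put $B=\sum\sigma_kh_k$. By the coarea formula, $q$ is locally absolutely continuous and, almost everywhere,

$$-q'=\sum_k\sigma_k/|a_k|\le\sum_k\sigma_kh_k^{\,j-1}.\tag{16}$$

Consider $t$ with $q=q(t)\le1/e$, and write $r_k=\Phi'(h_k)/\bar\Phi(h_k)$. A standard normal variable conditioned to exceed $h_k$ has mean $r_k\ge h_k$ and variance $1+h_kr_k-r_k^2\ge0$. Together with $\bar\Phi(h)\le\frac12e^{-h^2/2}$, this gives

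$$r_k^2\le1+h_kr_k,\qquad h_kr_k\le h_k^2+1\le2\log(1/\bar\Phi(h_k)).$$

The outward orthogonal prism over facet $k$ has probability $\pi_k=\sigma_k/r_k\le\bar\Phi(h_k)$. The prisms are disjoint and lie outside $S_t$, so $\sum\pi_k\le q$. Consequently

$$B\le2\sum_k\pi_k\log(1/\pi_k)\le2q\log(m/q).$$

The divergence theorem for the field $\omega f(\omega)$ gives $B=E[(|\omega|^2-s);\ \omega\notin S_t]$. By Jensen's inequality, for $0\le\tau<1/2$,

$$q\,e^{\tau B/q}\le Ee^{\tau(|\omega|^2-s)}=e^{-\tau s}(1-2\tau)^{-s/2}.$$

The choice $2\tau=B/(B+qs)$ yields $B\le q\,y_s(\log(1/q))$. Thus $B\le q\Lambda(\log(1/q))$. Furthermore, by the Cauchy–Schwarz inequality,

$$\Big(\sum\sigma_k\Big)^2\le\sum\pi_k\sum\pi_kr_k^2\le q(q+B).$$

For both values of $j$, (16) now gives $-q'\le q\,(1+\Lambda(\log(1/q)))^{j/2}$. Hence

$$D=\int_0^\infty q(t)\,dt\ge\int_0^\varepsilon\frac{dq}{(1+\Lambda(\log(1/q)))^{j/2}}=\varepsilon\int_0^\infty\frac{e^{-u}\,du}{(1+\Lambda(L+u))^{j/2}}\ge\ell.$$

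The last step is Jensen's inequality, which applies because $\Lambda$ is concave. This proves (a).

Since $z^2\sim2L$ and $\Lambda(L+1)\le(1+1/L)\Lambda(L)$, we also obtain the upper bound in (b).

*Sharpness.* A half-space of risk $\varepsilon$ has $D\sim\varepsilon/z^j$. Fix $\delta\in(0,1/2)$ and put $h^2=(1-\delta)^3\Lambda(L)$. It suffices to find at most $m$ constraints with

$$p\ge\varepsilon,\qquad D\le(1+\delta+o(1))\,\varepsilon/h^j,\tag{17}$$

because (12) for these two systems gives $\rho^*\ge(h/z)^j/(1+\delta+o(1))$, and $\delta$ is arbitrary. All limits below are uniform in $m$ and $s$.

If $h^2<2L$, the half-space itself satisfies (17). Assume therefore that $h^2\ge2L$. Then $y_s(L)\ge2L/(1-\delta)^3$, which forces $s\ge c_\delta L$ for some $c_\delta>0$. Put

$$y=y_s((1-\delta)L),\qquad R^2=s+(1-\delta)y.$$

Concavity gives $h^2\le(1-\delta)^2y$. The inequality $y-s\log(1+y/s)\le y^2/(2s)$ gives $y/\sqrt s\to\infty$.

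The distribution $Q=N(0,(1+y/s)I_s)$ has relative entropy $(1-\delta)L$ with respect to $P$. Under $Q$, the variable $|\omega|^2$ has mean $s+y$ and standard deviation $\sqrt{2s}(1+y/s)=o(y)$. So the event $\mathcal E=\{|\omega|\ge R\}$ has $Q(\mathcal E)\to1$. The entropy inequality

$$Q(\mathcal E)\log(1/P(\mathcal E))\le(1-\delta)L+\log2$$

then shows that $\varepsilon/P(\mathcal E)\to0$.

Let $m'=\lceil(1+\delta)\varepsilon/\bar\Phi(h)\rceil$. Since $\bar\Phi(h)\le\varepsilon/h$, we have $m'\bar\Phi(h)=(1+\delta+o(1))\varepsilon$. For small $\varepsilon$ we also have $\log(1/\bar\Phi(h))\le(1-\delta)(L+\log m)$. Hence $m'\le2\varepsilon^\delta m\le m$.

Take the constraints $a_k^\top\omega\le h$, $k\le m'$, with independent uniformly distributed unit vectors $a_k$. Given $\omega$, they are violated independently, each with a probability $\chi(|\omega|)$. The function $\chi$ is nondecreasing and $E\chi(|\omega|)=\bar\Phi(h)$. Therefore

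$$m'\chi(R)\le m'\bar\Phi(h)/P(\mathcal E)\to0.$$

The risk, averaged over the $a_k$, is thus

$$E\big[1-(1-\chi(|\omega|))^{m'}\big]\ge(1-o(1))\,m'\,P(\omega_1>h,\ |\omega|<R).$$

Given $\omega_1>h$, the variable $\omega_1^2-h^2$ is stochastically dominated by an exponential variable of mean $2$. So $|\omega|^2-s-h^2$ has conditional second moment $O(s)$. On the other hand, $R^2-s-h^2\ge\delta(1-\delta)y$, and $y/\sqrt s\to\infty$. Hence $P(|\omega|<R\mid\omega_1>h)\to1$.

The average risk is therefore at least $(1+\delta-o(1))\varepsilon$, and some choice of the $a_k$ has $p\ge\varepsilon$. For $j=1$, every choice satisfies

$$D\le m'E[\omega_1-h]^+\le m'\bar\Phi(h)/h.$$

For $j=2$, divide the constraints by $h$. This proves (17).

The last assertion of (b) holds because $y_s(L)/(2L)$ depends only on $s/L$ and tends to one exactly when $s/L\to0$. ∎

For example, take $\varepsilon=0.001$ and up to $100$ standardized right-hand sides with arbitrary correlations. Part (a) gives $\rho<1.66$.

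## 5 Contamination bounds

In [8], contamination bounds are derived for the penalty problem and serve as approximate bounds for (2). With the weighted penalty they become rigorous bounds for (2) itself.

**EXAMPLE 2.** Assume (S), and let $P$ and $Q$ satisfy (P) with the same set $\Omega$. They may, for instance, be a normal and a Student distribution. Use one compact set $C$ for both, and let $\bar\varepsilon$ be the smaller of the two thresholds (5).

For $P_\lambda=(1-\lambda)P+\lambda Q$, the expected cost $F_\lambda$ and the risk $p_\lambda$ are affine in $\lambda\in[0,1]$. Let $D_w^\lambda$ be the corresponding convex combination of the two penalty terms (6). Put $\varphi_N(\lambda)=\inf_{\mathcal X}(F_\lambda+ND_w^\lambda)$, and assume that $\varphi_N(0)$ and $\varphi_N(1)$ are finite.

If $p_\lambda(x)<\bar\varepsilon$, then $p_0(x)$ or $p_1(x)$ is below $\bar\varepsilon$. By (8), $C\subset S(x)$, and so $D_w^\lambda(x)=p_\lambda(x)$. The proof of (9) applies, and $\varphi_N(\cdot)$ is concave. Hence

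$$\psi_\varepsilon(P_\lambda)\ge(1-\lambda)\varphi_N(0)+\lambda\varphi_N(1)-N\varepsilon\qquad(0\le\lambda\le1,\ \ 0\le\varepsilon<\bar\varepsilon).$$

Now let $x_N$ solve the uncontaminated penalty problem. Put

$$\varepsilon_\lambda=p_\lambda(x_N),\qquad\Gamma=F_1(x_N)+ND_w^1(x_N)-\varphi_N(1).$$

Whenever $\varepsilon_\lambda<\bar\varepsilon$, the preceding bound and the feasibility of $x_N$ give

$$F_\lambda(x_N)-\lambda\Gamma\le\psi_{\varepsilon_\lambda}(P_\lambda)\le F_\lambda(x_N).$$

These bounds require the solution of two penalty problems and of no probabilistic program.

## 6 Conclusions

For convex safe sets and densities satisfying (P), one rescaling of the constraints makes the expected penalty equal to the risk whenever the risk is below $\varepsilon_0$. In this range the asymptotic equivalence of [8] becomes exact, and (11) answers the question of how to choose the penalty parameter. Without the weight, the loss in the risk level is a factor $1+o(1)$ under (T). For normalized linear constraints with normal data, Theorem 3 bounds the loss in every dimension.

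The results do not cover discrete distributions or nonconvex safe sets. We also do not know whether a different convex penalty can be exact for normal data above a threshold of reliability that is independent of the dimension.
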